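# Convex Sparse Coding and Subspace Learning, One Entry at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary learning is a nonconvex problem, but Zhang et al. (2011) showed that it has an exact convex reformulation when the number of features is free and a block norm penalizes the codes. The simplest existing proofs rest on two theorems of convex geometry: separation identifies the induced regularizer, and Carathéodory's theorem shows that a finite dictionary attains it. We give a short, self-contained proof that uses neither. Starting from a single basis vector, we repeatedly double the dictionary, each time making one more entry of the reconstruction exact. A step only requires choosing the least and greatest polar angle in a planar set. This one induction establishes the theorem in full generality, including attainment.

## Introduction

Many methods for learning a data representation factor a data matrix into a dictionary and a matrix of codes. Since both factors are unknown, the training problem is generally not convex, even when the loss is. It is therefore useful to know when the factors can be eliminated in favor of a convex penalty on their product.

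Bach, Mairal, and Ponce (2008) observed that such a penalty arises when the dictionary may grow without bound. Zhang et al. (2011, Theorem 1) identified it for block norm regularization and an arbitrary compact spanning set of admissible basis vectors, using Lagrange duality and a minimax theorem. Later treatments are more direct. They recognize the penalty as an atomic norm (Chandrasekaran et al. 2012), that is, the gauge of a convex hull of rank one matrices, and compute its polar (Bach 2013; Yu, Zhang, and Schuurmans 2017). The existence of an optimal factorization of the right cost is then delegated to the bipolar theorem and Carathéodory's theorem.

In this paper we obtain the factorization directly. First, we record an elementary fact about points in the plane. Second, we apply it once for each matrix entry, in the manner of classical elimination methods (Dines 1927). The only outside tools are Hölder's inequality and the basic properties of compact sets. We also recover the subspace learning, sparse coding and semi-supervised formulations that motivated the theorem.

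## Preliminaries: Norms and Angles

We write $X'$ for the transpose of $X$, $X_{i:}$ for a row, $X_{:j}$ for a column, and $\langle\Lambda,X\rangle=\mathrm{tr}(\Lambda'X)$. Let $1\le p\le\infty$ and $\frac1p+\frac1{p^*}=1$. Hölder's inequality, with its equality case, states that for $t\ge0$

$$\max_{\|\boldsymbol\phi\|_p\le t}\boldsymbol\phi'\mathbf v=t\|\mathbf v\|_{p^*}.\tag{1}$$

The *block norm* of $\Phi$ is $\|\Phi\|_{p,1}=\sum_i\|\Phi_{i:}\|_p$. Given a bounded closed set $\mathcal B$ that spans $\mathbb R^n$, and $n\times m$ matrices $\Lambda$ and $\hat X$, the *induced norm* and its *conjugate* are

$$\|\Lambda'\|_{(\mathcal B,p^*)}=\max_{\mathbf b\in\mathcal B}\|\Lambda'\mathbf b\|_{p^*},\qquad \|\hat X'\|^*_{(\mathcal B,p^*)}=\max_{\|\Lambda'\|_{(\mathcal B,p^*)}\le1}\langle\Lambda,\hat X\rangle.\tag{2}$$

The first is a maximum of seminorms, and it vanishes only at $\Lambda=0$ because $\mathcal B$ spans. Hence it is a norm, its unit ball is compact, and the second maximum exists. Rescaling $\Lambda$ gives

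$$\langle\Lambda,\hat X\rangle\le\|\hat X'\|^*_{(\mathcal B,p^*)}\,\|\Lambda'\|_{(\mathcal B,p^*)}\quad\text{for all }\Lambda.\tag{3}$$

We will also use one fact from plane geometry. The *negative axis* is the closed ray $\{(x,0):x\le0\}$.

**Lemma 1** *Suppose a compact set $\mathcal S\subset\mathbb R^2$ meets every closed half-plane whose boundary passes through the origin. Then a convex combination of two points of $\mathcal S$, possibly equal, lies on the negative axis.*

*Proof:* We may assume that $\mathcal S$ misses the negative axis, so the polar angle, taken in $(-\pi,\pi)$, is continuous on $\mathcal S$. Let $\mathbf u,\mathbf v\in\mathcal S$ have the least and greatest angles, $\theta_-$ and $\theta_+$. Then $\theta_+-\theta_-\ge\pi$, since otherwise $\mathcal S$ would lie in the open half-plane centered on the direction $(\theta_-+\theta_+)/2$ and miss its complement. In particular $\theta_-<0<\theta_+$. The combination

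$$\frac{\sin\theta_+}{\|\mathbf u\|_2}\,\mathbf u+\frac{-\sin\theta_-}{\|\mathbf v\|_2}\,\mathbf v=\big(\sin(\theta_+-\theta_-),\,0\big)\tag{4}$$

therefore has positive coefficients and lies on the negative axis. Divide it by the sum of its coefficients. ■

## Unsupervised Dictionary Learning

Let $X$ be an $n\times m$ data matrix. We approximate it by $B\Phi$, where the dictionary $B\in\mathcal B^k$ has $k$ columns drawn from $\mathcal B$, and $\Phi$ is a $k\times m$ matrix of codes. The notation $B\in\mathcal B^\infty$ means that $k$ is finite but unrestricted. Given $\alpha\ge0$ and a loss $L$ with values in $\mathbb R\cup\{+\infty\}$, the training problem is

$$\inf_{B\in\mathcal B^\infty}\inf_\Phi\;L(B\Phi;X)+\alpha\|\Phi\|_{p,1}.\tag{5}$$

We write infima because even a convex loss need not have a minimizer. Two problems will be called *equivalent* if they have the same infimum and one attains it exactly when the other does.

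**Subspace Learning and Sparse Coding** Two cases from Zhang et al. (2011) illustrate the result. Let $\mathcal B_q$ be the unit ball of $\|\cdot\|_q$, for $1\le q\le\infty$.

**Proposition 1** *For $(p,\mathcal B)=(2,\mathcal B_2)$ and $(p,\mathcal B)=(1,\mathcal B_q)$ respectively, (5) is equivalent to*

$$\inf_{\hat X}L(\hat X;X)+\alpha\|\hat X\|_{tr}\qquad\text{and}\qquad\inf_{\hat X}L(\hat X;X)+\alpha\sum_j\|\hat X_{:j}\|_q.\tag{6}$$

*Proof:* Apply Theorem 1 below. In the first case the induced norm is the spectral norm, whose conjugate is the trace norm (the sum of the singular values). In the second it is $\max_j\|\Lambda_{:j}\|_{q^*}$, and its conjugate is found by applying Hölder's inequality to each column. ■

**General Formulation** We now prove the main theorem of Zhang et al. (2011). Convexity of $L$ makes (8) a convex problem, but plays no role in the argument.

**Theorem 1** *Let $1\le p\le\infty$, and let $\mathcal B$ be a bounded closed set that spans $\mathbb R^n$. For every $n\times m$ matrix $\hat X$,*

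$$\min_{B\in\mathcal B^\infty,\ \Phi:\ B\Phi=\hat X}\|\Phi\|_{p,1}=\|\hat X'\|^*_{(\mathcal B,p^*)},\tag{7}$$

*and the minimum is attained. Consequently (5) is equivalent to*

$$\inf_{\hat X}\;L(\hat X;X)+\alpha\|\hat X'\|^*_{(\mathcal B,p^*)}.\tag{8}$$

*Proof:* Put $t=\|\hat X'\|^*_{(\mathcal B,p^*)}$. If $B\Phi=\hat X$ and $\|\Lambda'\|_{(\mathcal B,p^*)}\le1$, then by (1)

$$\langle\Lambda,\hat X\rangle=\sum_i\Phi_{i:}\Lambda'B_{:i}\le\|\Phi\|_{p,1}.\tag{9}$$

So every factorization of $\hat X$ has $\|\Phi\|_{p,1}\ge t$. We must find one with $\|\Phi\|_{p,1}\le t$.

Number the matrix entries $1,\dots,nm$, and let $E_j$ have a one in entry $j$ and zeros elsewhere. For $0\le j\le nm$, define the set of residuals

$$\mathcal R_j=\big\{R=\hat X-B\Phi\;:\;B\in\mathcal B^{2^j},\ \|\Phi\|_{p,1}\le t,\ \text{the first $j$ entries of $R$ are }0\big\}.\tag{10}$$

It is compact, being a continuous image of a closed bounded set of pairs $(B,\Phi)$. We show by induction on $j$ that

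$$\text{for every }\Lambda\text{ there is an }R\in\mathcal R_j\text{ with }\langle\Lambda,R\rangle\le0.\tag{11}$$

For $j=0$, use (1) and (2) to choose $\mathbf b\in\mathcal B$ and $\|\boldsymbol\phi\|_p\le t$ with $\langle\Lambda,\mathbf b\boldsymbol\phi'\rangle=t\|\Lambda'\|_{(\mathcal B,p^*)}$. By (3), $R=\hat X-\mathbf b\boldsymbol\phi'$ satisfies (11).

For $j\ge1$, fix $\Lambda$ and map $\mathcal R_{j-1}$ to the plane by $R\mapsto(\langle\Lambda,R\rangle,\langle E_j,R\rangle)$. The image is compact. It meets each half-plane $\{(x,y):rx+sy\le0\}$, by the induction hypothesis applied to $r\Lambda+sE_j$. Lemma 1 therefore gives $R_1,R_2\in\mathcal R_{j-1}$ and $\lambda\in[0,1]$ such that $R=\lambda R_1+(1-\lambda)R_2$ has $\langle\Lambda,R\rangle\le0$ and $\langle E_j,R\rangle=0$. Writing $R_i=\hat X-B_i\Phi_i$ as in (10), we have

$$R=\hat X-[B_1,\,B_2]\begin{bmatrix}\lambda\Phi_1\\(1-\lambda)\Phi_2\end{bmatrix}.\tag{12}$$

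This dictionary has $2^j$ columns, the codes have block norm at most $t$, and the first $j$ entries of $R$ vanish. Hence $R\in\mathcal R_j$, which proves (11).

In particular $\mathcal R_{nm}$ is nonempty. Its only possible member is the zero matrix, so $\hat X=B\Phi$ for some $B\in\mathcal B^\infty$ and $\|\Phi\|_{p,1}\le t$. This proves (7).

Finally, group the pairs $(B,\Phi)$ in (5) by their product $\hat X$. By (7), the least objective value in each group is attained and equals the objective of (8) at $\hat X$. ■

**Comparison with Earlier Proofs** Zhang et al. (2011) dualize the problem for a fixed dictionary and then pass from finite dictionaries to all of $\mathcal B$. In that passage, their (19)–(20), the definition of the induced norm gives one inequality, while the other needs a further argument. Bach, Mairal, and Ponce (2008) treat norm balls $\mathcal B$: they show that the limiting factorization cost is a norm and compute its conjugate. Neither paper proves that a finite dictionary attains this cost in general.

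The gauge argument (Bach 2013, §§2 and 4; see also Yu, Zhang, and Schuurmans 2017) is the simplest earlier proof we know, and it does give attainment. It is brief on the page because the results it quotes contain the difficulty. Indeed, for $m=1$, (7) says precisely that the convex hull of $\mathcal B\cup-\mathcal B$ equals its bipolar. The gauge argument assumes this fact and applies it in $\mathbb R^{nm}$. A self-contained version must also prove Carathéodory's theorem, deduce that the hull is closed, and separate a point from it by a hyperplane.

The induction above replaces all three steps (Table 1). It forms no gauge or convex hull, and does not use the identity $\|\cdot\|^{**}=\|\cdot\|$. All that remains of separation is the comparison of two angles in Lemma 1. Attainment needs no separate treatment, because the dictionary has a fixed finite size at each of the finitely many stages.

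Table 1: The tools behind each proof, apart from Hölder's inequality and basic compactness.

| Proof | Value of the regularizer | Attainment at finite $k$ |
|---|---|---|
| Zhang et al. (2011) | Lagrange duality, minimax theorem, passage to all of $\mathcal B$ | not proved |
| Gauge argument | gauge and polar of a convex hull, separation in $\mathbb R^{nm}$ | Carathéodory's theorem |
| This paper | induction using two extreme angles | the same induction |

The induction produces $2^{nm}$ columns, whereas the gauge argument gives $nm$. The theorem makes no claim about size, but the appendix shows how to recover the smaller bound afterwards.

The idea of combining pairs to satisfy one equation at a time is classical. It is the dual form of Fourier–Motzkin elimination (Dines 1927; Dantzig and Eaves 1973). The link between convex hulls and linear inequalities that underlies (11) is also classical (Dines 1936), and reduction to the plane is familiar from geometric proofs of the Hahn–Banach theorem. The closest method we know is that of Basu, Martin, and Ryan (2015), who use elimination to prove duality for semi-infinite linear programs without separation. Their setting is more general, and requires special handling of variables whose coefficients do not take both signs. Here, convex combinations keep the sets compact, and comparing angles rather than ratios of coefficients removes those cases.

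## Semi-supervised Dictionary Learning

The semi-supervised formulation of Zhang et al. (2011) needs no further argument. Suppose some columns of $X$ carry targets in $\mathbb R^c$, collected in $Y$, and let the subscript $l$ select those columns. Each feature now has both a basis vector in $\mathcal B$ and a prediction vector in a bounded closed set $\mathcal W\subset\mathbb R^c$. Let $L_u$ and $L_s$ be reconstruction and prediction losses, and let $\beta\ge0$.

**Proposition 2** *If $\mathcal U=\mathcal B\times\mathcal W$ spans $\mathbb R^{n+c}$, then the problems*

$$\inf_{k}\ \inf_{B\in\mathcal B^k,\,W\in\mathcal W^k,\,\Phi}\ L_u(B\Phi;X)+\beta L_s(W\Phi_l;Y)+\alpha\|\Phi\|_{p,1},\tag{13}$$

$$\inf_{\hat Z}\ L_u(\hat Z^X;X)+\beta L_s(\hat Z^Y_l;Y)+\alpha\|\hat Z'\|^*_{(\mathcal U,p^*)}\tag{14}$$

*are equivalent, where $\hat Z^X$ and $\hat Z^Y$ are the first $n$ and last $c$ rows of $\hat Z$.*

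*Proof:* Stack $B$ above $W$ to form $U\in\mathcal U^k$. Both losses depend only on $\hat Z=U\Phi$, so Theorem 1 applies. ■

## Conclusion

We have proved the convex reformulation of dictionary learning by a single finite induction. By the definition of the conjugate norm, one basis vector can satisfy any one linear inequality of the form (11). Each doubling of the dictionary preserves this property while making another entry exact. After $nm$ steps the factorization is exact, and Hölder's inequality shows that it is optimal.

## Appendix

### Reducing the dictionary size

The following bound is known (Bach 2013, §4), and its proof is the usual argument for Carathéodory's theorem. Nothing above depends on it.

**Proposition 3** *The minimum in (7) is attained with at most $nm$ columns.*

*Proof:* Take an optimal pair $(B,\Phi)$ with the fewest columns $k$, and suppose $k>nm$. No row of $\Phi$ is zero, since such a row could be deleted along with its column of $B$. The $k$ matrices $B_{:i}\Phi_{i:}$ are linearly dependent, so $\sum_i\mu_iB_{:i}\Phi_{i:}=0$ for some $\boldsymbol\mu\ne0$. Choose the sign of $\boldsymbol\mu$ so that $\sum_i\mu_i\|\Phi_{i:}\|_p\ge0$. Then some $\mu_i$ is positive, and we may scale so that $\max_i\mu_i=1$. Multiplying each row $\Phi_{i:}$ by $1-\mu_i\ge0$ preserves $B\Phi$, does not increase $\|\Phi\|_{p,1}$, and creates a zero row. Deleting that row and its column contradicts the choice of $k$. ■
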